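# A Short Proof of Equilibrium Existence for Smart Grid Games with Prospect Prosumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the smart grid stochastic game of Etesami, Saad, Mandayam, and Poor is revisited. In this game, each prosumer controls a private storage unit and evaluates its long-run payoff using prospect theory. The main theorem of those authors states that a stationary Nash equilibrium exists. Their proof uses occupation measures, the linear programming theory of Markov decision processes, the continuity of invariant distributions, and the equilibrium theorem for concave games. It is shown here that all of these can be removed. Brouwer's theorem is applied once, to an explicit map built from averages and a projection, and a telescoping sum shows that the fixed point is an equilibrium. The theorem is obtained at full strength, for any number of prosumers, any continuous weighting functions, and all history-dependent deviations. The convergence of the associated learning algorithm is recovered as a corollary.

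## I. Introduction

Customers who own renewable generators and storage units, known as prosumers, must repeatedly decide how much energy to use and how much to buy. Their decisions are coupled through prices, although none of them observes the storage of another. Etesami, Saad, Mandayam, and Poor [1] modeled this situation as a stochastic game whose players distort probabilities and payoffs according to prospect theory (PT) [2]. Their main theorem [1, Theorem 1], on which their learning algorithm rests, asserts that the game has a Nash equilibrium (NE) in stationary policies.

### A. Related Work

The proof in [1] follows the occupation measure approach to games with independent chains [3]. It first shows that each stationary policy has a limiting distribution. It then uses [4, Theorems 4.1 and 4.2] to discard nonstationary deviations and to describe best responses by a linear program. Finally, it proves that the limiting distribution is continuous in the policy and applies Rosen's theorem [5] to an auxiliary static game.

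The shortest related argument that we know appears in [6]. However, it has no probability weighting, and it still delegates the work to [4] and [5]. The authors in [7] treated discounted PT payoffs using the Kakutani–Fan–Glicksberg theorem, and obtained Markov rather than stationary equilibria.

The devices that we use are classical. Subtracting a common part from a transition kernel is due to Doeblin. Its use to turn an average payoff problem into a discounted one appears in Ross [8], as does verification by a telescoping sum. Treating values as unknowns alongside policies is the idea of Takahashi [9], who applied Kakutani's theorem to discounted games. Replacing a best response by a projection is standard for variational inequalities [10]. A Brouwer proof for discounted games was given in [11], but it needs a continuity estimate for the value as a function of the policy.

The works closest to ours in method concern mean-field games. Saldi [12] combined the reduced kernel with a one-step update of the state distribution. That proof solves the optimality equation for each distribution, shows that the solution varies continuously, and applies Kakutani's theorem. In [13], values and distributions are iterated jointly under contraction assumptions.

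### B. Contributions

Our contribution is to combine these devices so that no auxiliary problem has to be solved. The policy, the state distribution, and the value vector are treated as three unrelated unknowns, and they become consistent only at the fixed point. The resulting proof is simpler in three respects: 1) its map is single-valued and visibly continuous, so no continuity lemma or closed graph argument is needed, 2) it quotes nothing about Markov chains, Markov decision processes, or linear programs, and 3) it has no auxiliary game and produces the policies directly. It also covers actions that overflow or overdraw the storage, which the definitions in [1] allow but the proof there excludes.

Section II recalls the model, and Section III presents the existence theorem. Section IV derives the consequence for learning, and Section V concludes. The proofs are in the Appendix.

**Notation**: We write $[x]^+=\max\{0,x\}$, use $\mathbb I$ for an indicator, and use the subscript $-i$ for all prosumers other than $i$. The set of probability vectors on a finite set $\mathcal X$ is $\Delta(\mathcal X)$. The Euclidean projection onto a nonempty compact convex set $\mathcal C\subset\mathbb R^n$ is $\Pi_{\mathcal C}$. The only results that we quote are two facts about such a set [10, Ch. I]:

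- **(F1)** Every continuous map from $\mathcal C$ to itself has a fixed point (Brouwer).
- **(F2)** $\Pi_{\mathcal C}$ is continuous, and $y=\Pi_{\mathcal C}[x]$ satisfies $\langle x-y,c-y\rangle\le 0$ for all $c\in\mathcal C$.

## II. System Model and Problem Formulation

At each time $t=1,2,\ldots$, prosumer $i\in\{1,\ldots,N\}$ has a storage level $S_i(t)\in\mathcal S_i=\{0,\ldots,S_i^{\max}\}$. It selects an action $A_i(t)=(L_i(t),D_i(t))$, consisting of a consumption and a demand, from $\mathcal A_i=\{0,\ldots,L_i^{\max}\}\times\{0,\ldots,D_i^{\max}\}$. Its net generation $G_i(t)\in\mathbb Z$ is then realized, and

$$S_i(t+1)=\min\big\{[S_i(t)+G_i(t)+D_i(t)-L_i(t)]^+,\,S_i^{\max}\big\}.\tag{1}$$

The instantaneous payoff in [1] is $U_i(\boldsymbol a)=f_i(a_i)-d_i\,p_i(\boldsymbol d)$, that is, satisfaction minus expenditure. Here $U_i$ may be any real function of the action profile.

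Let $\mathcal A_i(s)\subseteq\mathcal A_i$ be the nonempty set of actions available at level $s$. These sets can be read in two ways in [1], and we allow each prosumer to be of either type:

- **(C)** *Constrained:* every $(l,d)\in\mathcal A_i(s)$ satisfies $0\le s+d-l\le S_i^{\max}$. The proof of [1, Lemma 1] uses this condition, and the demand rule simulated in [1] satisfies it.
- **(U)** *Unconstrained:* $\mathcal A_i(s)$ does not depend on $s$, and any excess or deficit is truncated by (1). This is the literal reading of [1, Definition 1].

**Definition 1.** A *policy* of prosumer $i$ draws $A_i(t)$ from $\mathcal A_i(S_i(t))$ with probabilities that may depend on the time and on the prosumer's own history of states and actions. It is *stationary* if these probabilities, written $\Psi_i(a|s)$, depend only on the current level $s$.

Prosumer $i$ has a continuous weighting function $w_i:[0,1]\to\mathbb R$ and a valuation function $v_i:\mathbb R\to\mathbb R$. For distributions $\rho_j\in\Delta(\mathcal S_j\times\mathcal A_j)$, $j=1,\ldots,N$, put

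$$K_i(a_i;\boldsymbol\rho)=\sum_{(\boldsymbol s_{-i},\boldsymbol a_{-i})}w_i\Big(\prod_{j\ne i}\rho_j(s_j,a_j)\Big)\,v_i\big(U_i(\boldsymbol a)\big).\tag{2}$$

This function is continuous in $\boldsymbol\rho$ and does not depend on $\rho_i$. By compactness, there is a constant $B$ with $|K_i|\le B$ for all $i$.

Given initial distributions of the storage levels and a policy profile $\boldsymbol\theta$, let $\mu_j^t$ be the law of $(S_j(t),A_j(t))$. The prospect payoff of [1, Eqs. (4) and (7)] is

$$V_i(\boldsymbol\theta)=\limsup_{T\to\infty}V_i^T(\boldsymbol\theta),\qquad V_i^T(\boldsymbol\theta)=\frac1T\sum_{t=1}^T\mathbb E\big[K_i(A_i(t);\boldsymbol\mu^t)\big].\tag{3}$$

## III. Stationary NE Among Prosumers

We begin with the solution concept and the hypothesis of [1].

**Definition 2.** A profile $\boldsymbol\Psi$ is an *$\epsilon$-NE* if $V_i(\theta_i,\boldsymbol\Psi_{-i})\le V_i(\boldsymbol\Psi)+\epsilon$ for every $i$ and every policy $\theta_i$. It is an *NE* if this holds with $\epsilon=0$.

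**Assumption 1.** The variables $G_i(t)$ are independent across prosumers and times, $G_i(t)\sim G_i$ for all $t$, and
$$\lambda_i:=\min_{|k|\le S_i^{\max}}\mathbb P\{G_i=k\}>0.$$

It is also assumed in [1] that prosumers do not infer one another's policies from their payoffs. This is already reflected in Definition 1. In particular, $\mu_j^t$ is unaffected by the policies of prosumers other than $j$.

We describe the construction for type (C). The one change needed for type (U) is given at the end of Appendix B. Let $W_i(s'|s,a)$ be the transition probabilities defined by (1). The generation value $-(s+d-l)$ empties the storage and has probability at least $\lambda_i$. Hence

$$R_i(s'|s,a):=W_i(s'|s,a)-\lambda_i\mathbb I_{\{s'=0\}}\ge0,\qquad\sum_{s'}R_i(s'|s,a)=1-\lambda_i.\tag{4}$$

Give each prosumer three unknowns: a distribution $\pi_i\in\Delta(\mathcal S_i)$, a stationary policy $\Psi_i$, and a vector $h_i\in[-B,B]^{\mathcal S_i}$. Set $\rho_i(s,a)=\pi_i(s)\Psi_i(a|s)$ and

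$$Q_i(s,a)=\lambda_iK_i(a;\boldsymbol\rho)+\sum_{s'}R_i(s'|s,a)\,h_i(s').\tag{5}$$

The next lemma makes these unknowns consistent with one another.

**Lemma 1.** Under Assumption 1, the triples $(\pi_i,\Psi_i,h_i)$ can be chosen so that, for every $i$,

$$\pi_i(s')=\sum_{s,a}\rho_i(s,a)W_i(s'|s,a)\qquad\forall s'\in\mathcal S_i,\tag{6}$$

$$Q_i(s,a)\le h_i(s)=\sum_b\Psi_i(b|s)Q_i(s,b)\qquad\forall s\in\mathcal S_i,\ a\in\mathcal A_i(s).\tag{7}$$

*Proof.* The proof is given in Appendix A. ∎

**Theorem 1** ([1, Theorem 1]). Under Assumption 1, the game with payoffs (3) has a stationary NE. The same profile is an NE for all initial distributions.

*Proof.* The proof is given in Appendix B. ∎

The two relations in Lemma 1 have separate roles. By (4) and (6), the opponents' laws converge to $\boldsymbol\rho_{-i}$, so the weighted probabilities become constants in the limit. Summing (7) over time then shows that no policy earns more than $h_i(0)$, while $\Psi_i$ earns exactly this amount. The table compares the two proofs.

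| Task | Proof in [1] | Present proof |
|---|---|---|
| Limit of the storage distribution | Markov chain convergence theorem | Identity (8) |
| Continuity of that limit in the policy | [1, Lemma 5] | Not needed |
| Description of best responses | Linear program, [4, Theorem 4.2] | Not needed |
| Recovery of policies from measures | [4, Theorem 4.1] | Not needed |
| Nonstationary deviations | [4, Theorem 4.1] | Summing (9) |
| Fixed point | Rosen's theorem, based on Kakutani's | Brouwer's theorem |

Some fixed point principle is to be expected. When every $S_i^{\max}=0$ and $w_i,v_i$ are identity maps, Theorem 1 with general $U_i$ is Nash's theorem for finite games [14].

**Remark 1.** Theorem 1 fails for arbitrary sets $\mathcal A_i(s)$, so a condition such as (C) or (U) is necessary. Let prosumer 2 have capacity $1$, initial level $0$, generation uniform on $\{-1,0,1\}$, and action sets $\mathcal A_2(0)=\{(0,2)\}$ and $\mathcal A_2(1)=\{(2,0)\}$. Its demands are then $2,0,2,0,\ldots$. Let prosumer 1 have capacity $0$, actions $(0,0)$ and $(1,1)$, payoff $l_1-d_1d_2$, and identity maps $w_1,v_1$. Every stationary policy of prosumer 1 earns $0$, whereas buying only at even times earns $1/2$.

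## IV. Learning an $\epsilon$-Nash Equilibrium Policy

Next, we check that the learning guarantee [1, Theorem 2] also follows without the omitted machinery. This section plays no part in the proof of Theorem 1. As in the analysis of [1], all prosumers here are of type (C).

Let $\mathcal M_i$ be the polytope of distributions $\rho_i$ on the available state-action pairs whose state marginal $\pi_i$ satisfies (6). Assumption 1 and (C) give $W_i\ge\lambda_i$ entrywise. Hence $\pi_i>0$, and $\rho_i$ defines the policy $\Psi^{\rho_i}(a|s)=\rho_i(s,a)/\pi_i(s)$.

In each round of [1, Algorithm 1], every prosumer independently draws $\rho_i$ uniformly from $\mathcal M_i$. Prosumer $i$ accepts if
$$V_i^T(\boldsymbol\Psi^{\boldsymbol\rho})>V_i^T(\Psi^m,\boldsymbol\Psi^{\boldsymbol\rho}_{-i})-\epsilon$$
for every vertex $m$ of $\mathcal M_i$, where each payoff is evaluated on its own block of $T$ steps. Once all prosumers accept, the profile is kept forever.

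**Corollary 1.** For every $\epsilon>0$ and all sufficiently large $T$, the algorithm almost surely stops at a $\frac32\epsilon$-NE.

*Proof.* The proof is given in Appendix C and follows the sampling argument of [1]. ∎

As in [1], where the constant obtained is $3$, rescaling the tolerance gives an $\epsilon$-NE.

## V. Conclusion

We have proved the existence of a stationary NE among prospect prosumers using one application of Brouwer's theorem and two short computations. The form of (2) entered only through its continuity in the opponents' laws. The same proof therefore applies to any other behavioral model in which the value of an action depends continuously on those laws. It does not address correlated generation, where a prosumer's own history carries information about its opponents.

## Appendix

The index $i$ is omitted when only one prosumer is involved.

### A. Proof of Lemma 1

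The families $(\pi_i,\Psi_i,h_i)_{i=1}^N$ form a product of simplices and cubes. Update all triples simultaneously by

$$\begin{aligned}
\hat\pi(s')&=\sum_{s,a}\pi(s)\Psi(a|s)W(s'|s,a),\\
\hat h(s)&=\sum_b\Psi(b|s)Q(s,b),\\
\hat\Psi(\cdot|s)&=\Pi_{\Delta(\mathcal A(s))}\big[\Psi(\cdot|s)+Q(s,\cdot)\big].
\end{aligned}$$

By (4) and (5), $Q(s,a)$ is a convex combination of numbers in $[-B,B]$. Thus this continuous map sends the product into itself, and it has a fixed point by (F1).

At a fixed point, the first two lines give (6) and the equality in (7). Applying (F2) to the third line, with $c$ the point mass at $a$, gives $Q(s,a)\le\sum_b\Psi(b|s)Q(s,b)$. This is the inequality in (7). ∎

### B. Proof of Theorem 1

Take the triples of Lemma 1 and fix any initial distributions.

*Step 1: the laws converge.* Let $\nu_t$ be the law of $S(t)$ under $\Psi$. By (6),

$$\nu_{t+1}(s')-\pi(s')=\sum_{s,a}\big(\nu_t(s)-\pi(s)\big)\Psi(a|s)R(s'|s,a),\tag{8}$$

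where $R$ may replace $W$ because $\nu_t-\pi$ sums to zero. By (4), it follows that $\|\nu_{t+1}-\pi\|_1\le(1-\lambda)\|\nu_t-\pi\|_1$. Hence, under $\boldsymbol\Psi$, we have $\mu^t(s,a)=\nu_t(s)\Psi(a|s)\to\rho(s,a)$ for every prosumer.

A deviation by prosumer $i$ does not change $\boldsymbol\mu^t_{-i}$. By continuity, $\max_a|K_i(a;\boldsymbol\mu^t)-K_i(a;\boldsymbol\rho)|\to0$ whatever policy $\theta_i$ it uses. We may therefore replace $\boldsymbol\mu^t$ by $\boldsymbol\rho$ in (3) when computing $V_i(\theta_i,\boldsymbol\Psi_{-i})$.

*Step 2: no deviation is profitable.* Let prosumer $i$ use any policy $\theta_i$. Since $G(t)$ is independent of $(S(t),A(t))$, relations (4), (5), and (7) give

$$\lambda\,\mathbb E[K(A(t);\boldsymbol\rho)]+\mathbb E[h(S(t+1))]-\lambda h(0)=\mathbb E[Q(S(t),A(t))]\le\mathbb E[h(S(t))],\tag{9}$$

with equality when $\theta_i=\Psi_i$. Summing over $t$ yields

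$$\frac1T\sum_{t=1}^T\mathbb E[K(A(t);\boldsymbol\rho)]\le h(0)+\frac{\mathbb E[h(S(1))-h(S(T+1))]}{\lambda T},$$

again with equality when $\theta_i=\Psi_i$. The last term tends to zero because $|h|\le B$. By Step 1,

$$V_i(\theta_i,\boldsymbol\Psi_{-i})\le h_i(0)=V_i(\boldsymbol\Psi).$$

This proves the theorem in the setting treated by the proof in [1].

*Prosumers of type (U).* For such a prosumer and $a=(l,d)$, the generation value $-s$ leads from any level $s$ to $z(a):=\min\{[d-l]^+,S^{\max}\}$. So (4) holds with $\mathbb I_{\{s'=z(a)\}}$ in place of $\mathbb I_{\{s'=0\}}$, and we define $R$ accordingly.

In Appendix A, restrict this prosumer to $\Psi(\cdot|s)$ and $h(s)$ that do not depend on $s$. The restricted domain is nonempty, compact, and convex. The map preserves it, because $Q(s,a)=\lambda K(a;\boldsymbol\rho)+(1-\lambda)h(0)$ does not depend on $s$. Thus Lemma 1 holds with such $\Psi$ and $h$.

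Identity (8) remains valid because $\sum_a\Psi(a|s)\mathbb I_{\{s'=z(a)\}}$ does not depend on $s$. Relation (9) remains valid because $h(z(a))=h(0)$. Steps 1 and 2 therefore apply unchanged. ∎

### C. Proof of Corollary 1

For $\boldsymbol\rho\in\mathcal M:=\prod_i\mathcal M_i$, define

$$J_i(\boldsymbol\rho)=\sum_{s,a}\rho_i(s,a)K_i(a;\boldsymbol\rho),\qquad g(\boldsymbol\rho)=\max_i\max_{m\in\mathcal M_i}\big[J_i(m,\boldsymbol\rho_{-i})-J_i(\boldsymbol\rho)\big].$$

By linearity in $m$, the inner maximum may be taken over the finitely many vertices of $\mathcal M_i$. In particular, $g$ is continuous.

Step 1 of Appendix B used only (4) and (6). Under $\boldsymbol\Psi^{\boldsymbol\rho}$, it gives $\|\mu_j^t-\rho_j\|_1\le2(1-\lambda_j)^{t-1}$. Since $K_i$ is bounded and uniformly continuous, $V_i^T(\boldsymbol\Psi^{\boldsymbol\rho})\to J_i(\boldsymbol\rho)$ uniformly in $\boldsymbol\rho\in\mathcal M$ and in the initial distributions. Take $T$ large enough that the error is below $\epsilon/4$. Then all prosumers accept if $g(\boldsymbol\rho)<\epsilon/2$, and they all accept only if $g(\boldsymbol\rho)<3\epsilon/2$.

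By Appendix B, $g$ vanishes at the point given by Lemma 1. Thus $\{g<\epsilon/2\}$ is a nonempty relatively open subset of the polytope $\mathcal M$, and it has positive uniform probability. The draws are independent, so the algorithm stops almost surely.

It remains to bound arbitrary deviations from the accepted $\boldsymbol\rho$. Apply Appendices A and B to prosumer $i$ alone, with its reward held fixed at $K_i(\cdot\,;\boldsymbol\rho)$. This gives an $m\in\mathcal M_i$ such that no policy earns a long-run average reward above $J_i(m,\boldsymbol\rho_{-i})$. Since the opponents' laws converge to $\boldsymbol\rho_{-i}$, every policy $\theta_i$ satisfies

$$V_i(\theta_i,\boldsymbol\Psi^{\boldsymbol\rho}_{-i})\le J_i(m,\boldsymbol\rho_{-i})\le J_i(\boldsymbol\rho)+g(\boldsymbol\rho)<V_i(\boldsymbol\Psi^{\boldsymbol\rho})+\tfrac32\epsilon.\qquad∎$$
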